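\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\cm}{c_{\min}}
\newcommand{\sfol}{\sigma_{\text{sender}}}
\newcommand{\sdef}{\sigma_{\text{default}}}
\begin{document}

\title{Persuasion Through Information Timeliness:\\ A Short Proof of the Single Source Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the persuasion game of Gundogan and Bastopcu, a sender truthfully reports a binary continuous-time Markov source at two state-dependent Poisson rates whose sum is bounded. The receiver either holds the latest report or keeps its default estimate 0, and the sender wants the estimate to be 1. Their main theorem gives the Stackelberg equilibrium for a single source when ties favor the sender. We prove this theorem in full from two balance equations, without computing the stationary distribution of the source and the estimate and without differentiation. Written in terms of the sender's utility and the receiver's gain, one equation gives the minimum state-0 rate, and the other gives an upper bound on the sender's utility that is attained at this rate. The same argument shows that the Poisson policy remains optimal among history-dependent policies with well-defined long-run averages, when the budget is charged for a cap on the update intensity in each state and the receiver has the same two options.
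\end{abstract}

\begin{IEEEkeywords}
Information design, information timeliness, continuous-time Markov chains, balance equations, Stackelberg games.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{firm} that announces good news quickly and bad news slowly can look healthy for much of the time without making a false statement. If it holds back bad news for too long, however, investors are better off ignoring its announcements. Gundogan and Bastopcu~\cite{GB} model this tension with a binary continuous-time Markov chain (CTMC). A sender reports the favorable state 1 at rate $s$ and the unfavorable state 0 at rate $c$, where $s+c\leq R$. The receiver follows the reports only if they serve it at least as well as its prior does, which is called the participation constraint (PC). The main theorem of~\cite{GB} says that the sender can benefit exactly when $R$ exceeds a threshold $\cm$, that it should then choose $(s,c)=(R-\cm,\cm)$, and that the receiver gains nothing in equilibrium. The simplicity of this answer leads to the question that we address:

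\textit{``Can the equilibrium be found without first computing the two utilities as functions of the update rates?''}

The existing proofs begin with this computation. The proof of \cite[Theorem~1]{GB}, like that of its conference version \cite[Theorem~2]{GBconf}, solves for the stationary distribution of the four-state chain formed by the source and the estimate, following Bastopcu and Ulukus~\cite{BU}. It then reduces the PC, an inequality for a rational function of $(s,c)$, to $c\geq\cm$. Next, it proves a monotonicity lemma by computing both partial derivatives of the sender's utility. A case analysis, with a separate argument for $s=0$, completes the proof.

Two later papers study extensions of the game. \emph{Closest to our work}, Gundogan and Bastopcu~\cite{GBtwo} add an opposing sender. They factor the receiver's gain so that the term $c-\cm$ is visible \cite[eq.~(10)]{GBtwo}, and they give a compact best-response argument that includes uniqueness \cite[Lemma~1]{GBtwo}. These steps rely on the closed-form utilities and the monotonicity lemma of~\cite{GB}. Tekez, Bastopcu, and Gezici~\cite{TBG} consider receivers that gossip. They work with pairs of balance equations for the receivers' accuracies and obtain monotonicity by differentiating these equations.

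Our approach uses two familiar ideas. The first is to bound the sender's utility directly from the receiver's incentive constraint and to attain the bound by making the receiver indifferent. This is the logic of the prosecutor example of Kamenica and Gentzkow~\cite{KG}, and of the linear formulation of information design in terms of the joint law of states and actions~\cite{BM}. The second is to treat balance equations as linear constraints on long-run occupation fractions, as is done for constrained Markov decision processes~\cite{Altman}. What we add is a change of variables under which two of the balance equations of~\cite{GB} display the equilibrium directly.

Our contributions are the following:
\begin{itemize}
\item In Section~\ref{sec:main}, we prove \cite[Theorem~1]{GB} under its original assumptions. One linear substitution replaces the stationary distribution, the reduction of the PC, and the monotonicity lemma, and the case $s=0$ needs no argument of its own. The only outside result that we use is the ergodic theorem for finite CTMCs.
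\item In Section~\ref{sec:history}, we show that the same argument covers senders whose update intensities depend on the history, provided that these intensities are capped by $s$ and $c$ and the long-run averages exist. Such senders do no better than the optimal Poisson sender.
\end{itemize}

\section{System Model and Problem Formulation}\label{sec:model}
We use the single source model of~\cite{GB}. The source $x(t)\in\{0,1\}$ is a CTMC that jumps from 0 to 1 at rate $\lambda>0$ and from 1 to 0 at rate $\mu>0$. The long-run fractions of time that it spends in these states are $\pi_0=\mu/(\lambda+\mu)$ and $\pi_1=\lambda/(\lambda+\mu)$.

The receiver maintains an estimate $\hat{x}(t)\in\{0,1\}$. Per unit time, it earns $q\in(0,1)$ while $x(t)=\hat{x}(t)=0$, earns $1-q$ while $x(t)=\hat{x}(t)=1$, and earns nothing otherwise. The sender earns $\hat{x}(t)$ per unit time. Their long-run average utilities are $J_R$ and $J_S$, respectively. As in~\cite{GB}, we assume that 0 is the better constant estimate, i.e., $q\pi_0>(1-q)\pi_1$. Equivalently,
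\begin{align}\label{eq:cmin}
\cm\triangleq\frac{q\mu}{1-q}-\lambda>0.
\end{align}

\subsection{The Stackelberg Game}
Given a budget $R\geq0$, the sender commits to a policy $\beta=(s,c)$ with $s,c\geq0$ and $s+c\leq R$. It then reports the current state at Poisson rate $s$ while $x(t)=1$ and at Poisson rate $c$ while $x(t)=0$.

Knowing $\beta$, the receiver selects one of two estimators. Under $\sfol$, its estimate is the most recent report, starting from $\hat{x}(0)=x(0)$. Under $\sdef$, its estimate is always 0, so that $J_R=q\pi_0$ and $J_S=0$. The best response $BR(\beta)$ is $\sfol$ if $\beta\neq(0,0)$ and $\sfol$ gives the receiver at least $q\pi_0$, and it is $\sdef$ otherwise. In particular, ties at $\beta\neq(0,0)$ favor the sender. A pair $(\beta^*,BR(\beta^*))$ is a Stackelberg equilibrium if $\beta^*$ maximizes $J_S(\beta,BR(\beta))$ over all feasible policies.

\subsection{The Sender's Utility and the Receiver's Gain}
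Fix $\beta\neq(0,0)$. Under $\sfol$, the pair $(x(t),\hat{x}(t))$ is a CTMC whose transitions are
\begin{align*}
(0,j)&\xrightarrow{\ \lambda\ }(1,j), & (1,j)&\xrightarrow{\ \mu\ }(0,j), \quad j\in\{0,1\},\\
(0,1)&\xrightarrow{\ c\ }(0,0), & (1,0)&\xrightarrow{\ s\ }(1,1).
\end{align*}
Every state leads to $(1,1)$ if $s>0$ and to $(0,0)$ if $c>0$, so this chain has exactly one closed class. For a finite CTMC with one closed class, the fraction of time spent in each state converges almost surely, from any initial state, to the probability of that state under the unique stationary distribution (\cite[Theorem~3.8.1]{Norris}, applied to the closed class). We denote these limits by $\pi_{ij}$, and note that $\pi_{i0}+\pi_{i1}=\pi_i$.

Let $p$ be the sender's utility under $\sfol$, and let $g$ be the receiver's utility under $\sfol$ minus $q\pi_0$. Compared with $\sdef$, the receiver gains $1-q$ in state $(1,1)$, loses $q$ in state $(0,1)$, and is unaffected elsewhere. Thus, $p=\pi_{01}+\pi_{11}$ and $g=(1-q)\pi_{11}-q\pi_{01}$, or equivalently,
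\begin{align}\label{eq:sub}
\pi_{11}=qp+g,\qquad \pi_{01}=(1-q)p-g.
\end{align}
The PC is the condition $g\geq0$.

\section{Optimal Information Revelation: Poisson Updates}\label{sec:main}
In this section, we rewrite two balance equations in terms of $p$ and $g$ and read off the equilibrium. For $s\geq0$, define
\begin{align}\label{eq:V}
V(s)\triangleq\frac{\pi_1 s}{qs+(1-q)\cm}.
\end{align}
We have $V(0)=0$, and $V$ is strictly increasing because $\pi_1/V(s)=q+(1-q)\cm/s$ for $s>0$.

\begin{lemma}\label{lem:sign}
For every $(s,c)\neq(0,0)$, we have
\begin{align}
(\lambda+\mu+c)\,g&=(1-q)(c-\cm)\,p,\label{eq:id1}\\
(\lambda+\mu+s)\,g&=\bigl(qs+(1-q)\cm\bigr)\bigl(V(s)-p\bigr).\label{eq:id2}
\end{align}
\end{lemma}
\begin{Proof}
Since $\pi_{10}=\pi_1-\pi_{11}$, the balance equations at the states $(0,1)$ and $(1,1)$ are
\begin{align}
\mu\pi_{11}-\lambda\pi_{01}&=c\,\pi_{01},\label{eq:bal1}\\
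\mu\pi_{11}-\lambda\pi_{01}&=s\,(\pi_1-\pi_{11}).\label{eq:bal2}
\end{align}
Substituting (\ref{eq:sub}) and using $q\mu-(1-q)\lambda=(1-q)\cm$ turns them into
\begin{align*}
(1-q)\cm\,p+(\lambda+\mu)g&=(1-q)cp-cg,\\
(1-q)\cm\,p+(\lambda+\mu)g&=\pi_1s-qsp-sg.
\end{align*}
Collecting the terms in $g$ on the left and the other terms on the right gives (\ref{eq:id1}) and (\ref{eq:id2}).
\end{Proof}

We can now prove the equilibrium characterization.

\begin{theorem}[Gundogan and Bastopcu {\cite[Theorem~1]{GB}}]\label{thm:main}
Consider the game of Section~\ref{sec:model}, and let $\bar{s}=R-\cm$.
\begin{itemize}
\item[($i$)] If $R\leq\cm$, every feasible policy gives the sender zero utility. In particular, $((0,0),\sdef)$ is a Stackelberg equilibrium.
\item[($ii$)] If $R>\cm$, the sender has the unique optimal policy $\beta^*=(\bar{s},\cm)$, the receiver responds with $\sfol$, and the sender's utility is
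\begin{align}\label{eq:value}
V(\bar{s})=\frac{\lambda\bar{s}\,(\cm+\lambda+\mu)}{(\mu+\lambda)(\mu\cm+\lambda\bar{s}+\cm\bar{s})}.
\end{align}
\end{itemize}
At every equilibrium, the receiver's utility is $q\pi_0=\frac{q\mu}{\mu+\lambda}$.
\end{theorem}
\begin{Proof}
Suppose that a feasible policy gives the sender positive utility. Then the receiver follows it, so $g\geq0$ and $p>0$. Now (\ref{eq:id1}) gives $c\geq\cm$, and (\ref{eq:id2}) gives $V(s)\geq p>0$. Together with the budget, this yields
\begin{align}\label{eq:bound}
0<s\leq R-c\leq\bar{s},\qquad p\leq V(s)\leq V(\bar{s}).
\end{align}

If $R\leq\cm$, then (\ref{eq:bound}) is impossible, which proves ($i$). In this case, the receiver either uses $\sdef$, or follows a policy with $p=0$, for which $g=0$ by (\ref{eq:id1}). Either way, it obtains $q\pi_0$.

If $R>\cm$, the policy $(\bar{s},\cm)$ has $g=0$ by (\ref{eq:id1}), and hence $p=V(\bar{s})>0$ by (\ref{eq:id2}). The receiver therefore follows it and obtains $q\pi_0$. By (\ref{eq:bound}), this policy is optimal, and every optimal policy has $s=\bar{s}$ and thus $c=\cm$. Finally, multiplying the numerator and the denominator in (\ref{eq:V}) by $\frac{\mu}{1-q}=\cm+\lambda+\mu$ and using $\frac{q\mu}{1-q}=\lambda+\cm$ gives the form (\ref{eq:value}).
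\end{Proof}

\begin{remark}\label{rem:credit}
The balance equations (\ref{eq:bal1}) and (\ref{eq:bal2}) are \cite[eqs.~(7)--(8)]{GB}. The function $V$ appears in \cite[Section~V]{GB}, in other notation, as the sender's utility at $c=\cm$, and (\ref{eq:id1}) can also be recovered from the closed forms in \cite[eqs.~(8) and~(10)]{GBtwo}. The step that shortens the proof is (\ref{eq:id2}). It shows that the PC is \emph{equivalent} to $p\leq V(s)$ whatever the value of $c$, so we never need to know how $p$ varies with $c$.
\end{remark}

The bound $p\leq V(s)$ is a dynamic version of the one in the prosecutor example~\cite{KG}. By (\ref{eq:sub}), the PC says that $qp\leq\pi_{11}$, i.e., the estimate 1 must be correct for at least a fraction $q$ of the time for which it is held. Combining this with $\pi_{11}\leq\pi_1$ gives the static bound $p\leq\pi_1/q$, which is the limit of $V(s)$ as $s\to\infty$. The additional term $(1-q)\cm$ in (\ref{eq:V}) accounts for the time that the source spends in state 1 while the estimate is still 0.

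\section{Optimal Information Revelation: History-Dependent Updates}\label{sec:history}
The proof of Theorem~\ref{thm:main} is complete, and this section records a by-product. To obtain (\ref{eq:bound}), we used (\ref{eq:id1}) and (\ref{eq:id2}) only as upper bounds on $g$. These upper bounds also hold for senders that do not use Poisson sampling.

A \emph{capped policy} consists of a pair $s,c\geq0$ with $s+c\leq R$ and a process of truthful reports, adapted together with the source to a common filtration, with the following properties. First, relative to this filtration, the source jumps with intensity $\lambda$ in state 0 and $\mu$ in state 1, and its jumps never coincide with reports. Second, the reports have a predictable intensity that is at most $s$ when $x(t^-)=1$ and at most $c$ when $x(t^-)=0$.\footnote{A counting process $N$ has intensity $a$ if $\mathbb{E}\int H\,dN=\mathbb{E}\int H(t)a(t)\,dt$ for every nonnegative predictable process $H$~\cite{Bremaud}.} Third, under $\sfol$, the limits
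\begin{align*}
\pi_{ij}=\lim_{T\to\infty}\frac{1}{T}\int_0^T\mathbb{P}\bigl(x(t)=i,\ \hat{x}(t)=j\bigr)\,dt
\end{align*}
exist. The utilities are computed from these limits, and the receiver chooses between $\sfol$ and $\sdef$ as before. For example, the intensity may depend on the time since the last report or since the last jump of the source. Every Poisson policy is a capped policy, with the same utilities by bounded convergence.

\begin{prop}\label{prop:capped}
The sender's policies in Theorem~\ref{thm:main} remain optimal among all capped policies, and the receiver obtains $q\pi_0$ under every optimal capped policy.
\end{prop}
\begin{Proof}
During $[0,T]$, the numbers of entries into and exits from any state of $(x(t),\hat{x}(t))$ differ by at most one. Hence, their expectations divided by $T$ differ by at most $1/T$. The state $(0,1)$ is entered only from $(1,1)$, with intensity $\mu$, and it is left with intensity at most $\lambda+c$. The state $(1,1)$ is left with intensity $\mu$, and it is entered from $(0,1)$ with intensity $\lambda$ and from $(1,0)$ with intensity at most $s$. Letting $T\to\infty$, we obtain
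\begin{align*}
\mu\pi_{11}\leq(\lambda+c)\pi_{01},\qquad \mu\pi_{11}\leq\lambda\pi_{01}+s\pi_{10}.
\end{align*}
These are (\ref{eq:bal1}) and (\ref{eq:bal2}) with ``$\leq$'' in place of ``$=$''. The substitution in Lemma~\ref{lem:sign} therefore gives (\ref{eq:id1}) and (\ref{eq:id2}) with ``$\leq$'', so (\ref{eq:bound}) holds for every capped policy with positive sender utility. This proves the first claim.

If the receiver follows an optimal capped policy, then $g\geq0$, and either $p=0$ or $p=V(\bar{s})\geq V(s)$. The inequality form of (\ref{eq:id1}) in the first case, and that of (\ref{eq:id2}) in the second, gives $g\leq0$. Thus, the receiver obtains $q\pi_0$, as it also does under $\sdef$.
\end{Proof}

\section{Numerical Example}
We illustrate Lemma~\ref{lem:sign} with $\lambda=2$, $\mu=3$, $q=1/2$, and $R=2$, so that $\cm=1$ and $V(s)=\frac{4s}{5(s+1)}$. Table~\ref{tab:ex} lists three Poisson policies that use the whole budget. In each row, $c-\cm$, $g$, and $V(s)-p$ have the same sign. The first policy exceeds the bound $V(s)$ and is ignored, the second attains it, and the third falls below it and leaves a positive gain to the receiver. The optimal utility $2/5$ agrees with the value reported for these parameters in \cite[Section~V]{GBtwo} when the opposing sender is silent.

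\begin{table}[t]
\centering
\caption{Three policies for $\lambda=2$, $\mu=3$, $q=1/2$, and $R=2$.}
\label{tab:ex}
\begin{tabular}{c|c|c|c|c}
$(s,c)$ & $p$ & $V(s)$ & $g$ & $BR(\beta)$\\ \hline
$(3/2,\,1/2)$ & $22/35$ & $12/25$ & $-1/35$ & $\sdef$\\ \hline
$(1,\,1)$ & $2/5$ & $2/5$ & $0$ & $\sfol$\\ \hline
$(1/2,\,3/2)$ & $26/125$ & $4/15$ & $1/125$ & $\sfol$
\end{tabular}
\end{table}

\section{Conclusion}
We derived the single source equilibrium of Gundogan and Bastopcu from the balance equations of the two states in which the receiver's estimate is 1. For a policy that benefits the sender, the equation at $(0,1)$ forces $c\geq\cm$ and the equation at $(1,1)$ limits the sender's utility to $V(s)$. Both bounds are tight exactly when the receiver is indifferent. The same bounds apply to the capped history-dependent policies of Section~\ref{sec:history}. Throughout, the receiver is limited to the two estimators of~\cite{GB}, and we make no claim about a receiver that also draws inferences from the absence of reports.

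\end{document}
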